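# On the Exact Fairness of Private Student Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a student model is learned privately from an ensemble of teachers, some groups of individuals lose more than others. This disparity has been traced to the norms of their inputs and to their distance to the decision boundary. This paper asks whether a private student can instead charge everyone exactly the same excess risk, and shows that a logistic student can. A rare random rescaling of the usual noisy model equalizes the expected excess loss of all individuals with normalized inputs, and hence of all groups at once, without group labels. The common cost is less than 1.39 times what Gaussian noise already charges on the decision boundary. A variant leaves every predicted probability unchanged in expectation. The paper also determines, up to constants, the smallest possible disparity when input norms differ. Finally, under pure differential privacy in dimension $d$, exact fairness can require $\Theta(d/\epsilon)$ teachers where accuracy alone needs $O(\sqrt d/\epsilon)$.

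## 1 Introduction

Models trained on personal data are expected both to protect that data and to treat groups of people comparably. Differential privacy (DP) [Dwork et al., 2006] meets the first demand by adding randomness, but the resulting loss is unevenly distributed [Bagdasaryan et al., 2019].

Tran and Fioretto [2023] studied this effect for the Private Aggregation of Teacher Ensembles (PATE) [Papernot et al., 2018]. They measure unfairness by the largest difference between the expected excess risks of two groups, and they identify two causes in the data: input norms and closeness to the decision boundary. They also propose a mitigation, based on soft labels, that needs no group attributes and narrows the gap empirically. Their theorems are upper bounds for one algorithm. *They do not tell which of these causes are forced by privacy itself.*

This paper asks the strongest form of that question: can a private student that knows nothing about the groups make the gap exactly zero, however the groups are chosen? This imposes one equation for every possible individual, and all of them must be met by a single distribution over linear models.

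The paper makes the following contributions.
**(1)** It gives a private mechanism under which all individuals with unit-norm inputs have the same excess logistic loss, at a small constant-factor cost. Distance to the boundary is therefore not an intrinsic cause of disparity.
**(2)** It gives a variant that preserves all predicted probabilities in expectation.
**(3)** It finds the order of the ensemble size that exact fairness requires under pure DP. With fewer teachers, every exactly fair mechanism has exponentially large excess risk.
**(4)** It proves that unequal norms are an intrinsic cause for linear students, with matching upper and lower bounds.
**(5)** It extends exact fairness to multi-class students, using post-processing alone.

## 2 Related Work

The closest result is due to Tran et al. [2021]. They approximate the excess risk gap of output perturbation by a difference of Hessian traces, and observe that for the *squared* loss it vanishes after normalizing the inputs. The Hessian of the logistic loss also depends on the distance to the boundary, so normalization does not suffice there. Mangold et al. [2023] bound the change in group fairness due to privacy by $\tilde O(\sqrt d/n)$ for $n$ records, and Emelianov and Perrot [2024] analyze this change for linear classifiers under output perturbation. These two works concern thresholded decisions, and they bound the effect without removing it. Cummings et al. [2019] show that pure DP is incompatible with exact equal opportunity and nontrivial accuracy. That notion constrains the classifier's rates, whereas the one studied here constrains the expected cost of privacy.

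Exact fairness is a form of unbiasedness. Calmon et al. [2025] debias functions of a Laplace release by deconvolution, an idea used here in Section 8. Hillebrand et al. [2026] show that debiasing the discrete Laplace mechanism can increase the error exponentially. These methods return numerical estimates, whereas a student must be an actual model that works for all individuals simultaneously. Kamath et al. [2023] separate pure from approximate DP for unbiased mean estimation, and Theorem 2(i) borrows their device of spending $\delta$ on a rare, large output. The lower bounds below use packing [Hardt and Talwar, 2010] and the factorization-norm method [Linial and Shraibman, 2009].

The construction starts from the representation of the logistic law as a normal scale mixture [Andrews and Mallows, 1974]. Wang and Louis [2003] found the *bridge* distribution, a noise that turns a logistic curve into a rescaled logistic curve, and Lee and Dunson [2024] wrote it as a normal scale mixture. That identity dictates the noise law. Lemma 1 below is a two-branch identity whose main branch carries a *prescribed* noise, so the standard privacy calibration can be kept. To our knowledge, no earlier private mechanism equalizes the excess logistic loss of all individuals.

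## 3 Preliminaries: Differential Privacy

Each private record influences one teacher. Accordingly, two ensembles $\mathbf T\sim\mathbf T'$ of $k$ arbitrary classifiers are *adjacent* if they differ in one teacher.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf T)\in A]\le e^\epsilon\Pr[\mathcal M(\mathbf T')\in A]+\delta$ for all $\mathbf T\sim\mathbf T'$ and all events $A$. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.

Iterating the definition gives, for *any* two ensembles,

$$\Pr[\mathcal M(\mathbf T)\in A]\le e^{k\epsilon}\big(\Pr[\mathcal M(\mathbf T')\in A]+\delta/\epsilon\big).\tag{1}$$

Suppose that $\theta^*(\mathbf T)\in\mathbb R^d$ has *sensitivity* at most $\Delta$, meaning that it moves by at most $\Delta$ in Euclidean norm between adjacent ensembles. A *base release* is $\theta^*+\sqrt V Z$, where $Z\sim\mathcal N(0,I_d)$ and $V>0$ is an independent random variance. Both standard forms of output perturbation are of this type.

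- **Gaussian.** Here $V=\tau^2$ is constant. For $\epsilon<1$, the choice $\tau^2=2\Delta^2\log(1.25/\delta)/\epsilon^2$ is $(\epsilon,\delta)$-DP [Dwork and Roth, 2014].
- **Laplace.** Here $V$ is Gamma with shape $(d+1)/2$ and scale $2b^2$, where $b=\Delta/\epsilon$. The noise then has density proportional to $e^{-\|w\|/b}$, and the release is $\epsilon$-DP [Chaudhuri et al., 2011].

## 4 Problem Settings and Goals

Write $\sigma(u)=1/(1+e^{-u})$ and $\zeta(u)=\log(1+e^u)$. An *individual* is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$, and a hard or soft label $y\in[0,1]$. The logistic loss is

$$\ell(\theta;x,y)=\zeta(\langle\theta,x\rangle)-y\langle\theta,x\rangle .$$

Given public inputs $x_1,\dots,x_m$ in the unit ball, let $\alpha_i$ be the fraction of teachers that vote $1$ on $x_i$. The non-private student is

$$\theta^*=\arg\min_\theta\ \frac1m\sum_{i=1}^m\ell(\theta;x_i,\alpha_i)+\lambda\|\theta\|^2 .$$

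An *instance* consists of the public inputs, $\lambda$ and $k$.

**Privacy.** The objective is $2\lambda$-strongly convex, and replacing a teacher shifts its gradient by a constant vector of norm at most $1/k$. One may therefore always take $\Delta=1/(2\lambda k)$. The mechanisms below use only $\theta^*$ and $\Delta$. They apply equally to a student trained on majority labels, with $\Delta=1/(2\lambda)$, and to regularized logistic regression on private records. The lower bounds cover all mechanisms with an integrable output $\tilde\theta\in\mathbb R^d$, including those that perturb the votes.

**Fairness.** The excess risk of an individual is

$$R(x,y)=\mathbb E\,\ell(\tilde\theta;x,y)-\ell(\theta^*;x,y),$$

where the expectation is over the mechanism. The excess risk of a group is the average of $R$ over its members.

**Definition 2.** For $\rho\in[0,1]$, the *fairness gap* is $\xi_\rho=\sup R-\inf R$, taken over all individuals with $\rho\le\|x\|\le1$. A mechanism is *exactly fair* if $\xi_1=0$ for every ensemble.

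Thus $\xi_\rho$ is the gap of Tran and Fioretto [2023], maximized over all ways of forming groups from these individuals. The groups may overlap and need not appear in the public data.

## 5 Exact Fairness Analysis: Roadmap

This section constructs the mechanism. Section 6 then studies its privacy and the ensemble size, Section 7 the data, and Section 8 several classes. The proofs are in Appendices A and B.

**A fairness identity.** Fix a base release with $\mathbb E e^{V/2}<\infty$ and an integer $S\ge2$, and put $q=1/\mathbb E e^{V/2}$. For the Gaussian release $q=e^{-\tau^2/2}$, and for the Laplace release with $b<1$, $q=(1-b^2)^{(d+1)/2}$. In both cases

$$1-q\le\tfrac12\mathbb EV.\tag{2}$$

Let $U$ have density $\frac{q}{2(1-q)}e^{-v/2}\,\mathbb E[e^{V/2}\mathbf 1\{V>v\}]$ on $v>0$. For the Gaussian release, this is an exponential variable of mean $2$ conditioned to be less than $\tau^2$. With independent standard exponential variables $E_j$, define

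$$W=U+\sum_{j\ge2,\ S\nmid j}\frac{2E_j}{j^2}.$$

**Lemma 1.** *Let $G$ be an independent standard normal variable. For every $u\in\mathbb R$,*

$$\sigma(u)=q\,\mathbb E\,\sigma(u+\sqrt VG)+(1-q)\,\mathbb E\,\sigma\big(S(u+\sqrt WG)\big),\tag{3}$$

$$\zeta(u)=q\,\mathbb E\,\zeta(u+\sqrt VG)+\frac{1-q}{S}\,\mathbb E\,\zeta\big(S(u+\sqrt WG)\big).\tag{4}$$

The idea is clearest for $V=\tau^2$. A logistic variable is normal with random variance $\sum_{j\ge1}2E_j/j^2$. With probability $q$, the first term exceeds $\tau^2$. By memorylessness, the variable is then a fresh logistic variable plus exactly the privacy noise. Otherwise, the terms with $S\mid j$ still form a logistic variable, shrunk by the factor $S$.

**Definition 3.** The *equalizing mechanism* $\mathcal F_S$ outputs

$$\tilde\theta=\begin{cases}\theta^*+\sqrt VZ&\text{with probability }q,\\ S(\theta^*+\sqrt WZ)&\text{with probability }(1-q)/S,\\ 0&\text{otherwise.}\end{cases}$$

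The *preserving mechanism* $\mathcal P$ takes $S=2$ and uses the first two branches with probabilities $q$ and $1-q$.

**Theorem 1.** *Let $\theta^*\in\mathbb R^d$ be arbitrary, and let $\|x\|=1$ and $y\in[0,1]$.*

*(i) Under $\mathcal F_S$, the excess risk does not depend on the individual:*

$$R(x,y)=r:=(1-q)\Big(1-\frac1S\Big)\log2 .$$

*(ii) Under $\mathcal P$, $\ \mathbb E\,\sigma(\langle\tilde\theta,x\rangle)=\sigma(\langle\theta^*,x\rangle)$.*

To interpret part (ii), let the student predict $1$ with probability $\sigma(\langle\theta,x\rangle)$. Each individual's prediction then has the same law with and without privacy. *Every group has zero excess 0/1 risk, and its expected true and false positive rates are unchanged.*

The cost of part (i) can be compared with a cost that is already being paid. Let $r_0=\mathbb E\zeta(\tau G)-\log2$ be the excess risk that the plain Gaussian release imposes on a unit-norm individual on the decision boundary.

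**Corollary 1.** *For the Gaussian base release with $\tau^2\le3$, the mechanism $\mathcal F_2$ has $r\le(2\log2)\,r_0<1.39\,r_0$.*

## 6 Algorithm's Parameters

**$A_1$: The impact of the privacy parameters.** The first branch is private by assumption, and the third ignores the data. Only the second needs an argument.

**Theorem 2.** *Suppose that the base release is $(\epsilon,\delta)$-DP.*

*(i) For every $S$, $\mathcal F_S$ is $(\epsilon,\delta+1/S)$-DP.*

*(ii) For the Gaussian release with $\tau\le1/4$, both $\mathcal F_2$ and $\mathcal P$ are $(\epsilon,\delta+e^{-1/\tau^2})$-DP.*

*(iii) For the Laplace release with $(d+3)\Delta\le\epsilon$, both $\mathcal F_2$ and $\mathcal P$ are $\epsilon$-DP.*

For example, at $\tau=0.1$ the mechanism $\mathcal F_2$ returns the ordinary Gaussian release with probability above $0.995$. It adds at most $e^{-100}$ to $\delta$ and charges everyone about $0.0017$. Part (i) needs no smallness assumption, and increasing $S$ at most doubles $r$.

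**$A_2$: The impact of the ensemble size $k$.** Since $\Delta$ scales as $1/k$, the condition in part (iii) asks for a factor $\sqrt d$ more teachers than accuracy does. The next result shows that no mechanism avoids this factor.

**Theorem 3.** *For every even $d\ge256$, there are public inputs and a value of $\lambda$ such that the following hold for all $k$ and $\epsilon$.*

*(i) The Laplace release is $\epsilon$-DP and has $R\le450(d+1)/(k\epsilon)^2$ for every individual.*

*(ii) If $k\epsilon\ge60(d+3)$, then $\mathcal F_2$ is $\epsilon$-DP and exactly fair, with $r\le624(d+1)/(k\epsilon)^2$.*

*(iii) Every exactly fair $\epsilon$-DP mechanism has, on every ensemble, a common excess risk of at least $e^{d/10-k\epsilon}-9$.*

The proof shows that an exactly fair private mechanism yields a bounded factorization of the matrix of logistic losses, whose Fourier $\ell_1$ norm is exponentially large. *For $\sqrt d\ll k\epsilon\le d/20$, a purely private student can be accurate for everyone, but exact fairness makes its loss exponentially large.* By Theorem 2(i), any $\delta>0$ removes this obstruction.

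## 7 Student's Data Properties

**$D_1$: The impact of the input norms.** Theorem 1 assumes equal norms. When the norms vary, the gap of $\mathcal F_S$ grows at most in proportion to the spread of their squares, and no linear student can do better in the worst case.

**Theorem 4.** *Let $\rho\in[0,1]$.*

*(i) Under $\mathcal F_S$, every individual has $0\le R\le r$, and $\xi_\rho\le\frac54(1-q)(1-\rho^2)$.*

*(ii) Let $n$ be an integer with $16\epsilon\le n\le d$, and let $\delta\le\epsilon e^{-n}/16$ and $0<\Delta\le\epsilon/\sqrt n$. There is an instance of sensitivity at most $\Delta$ on which every $(\epsilon,\delta)$-DP mechanism has, for some ensemble,*

$$\xi_\rho\ge c\,(1-\rho^2)\frac{n\Delta^2}{\epsilon^2}\qquad\text{and}\qquad\sup_{\|x\|=1,\,y}R(x,y)\ge c\,\frac{n\Delta^2}{\epsilon^2},$$

*where $c>0$ is a universal constant.*

**Corollary 2.** *Let $\epsilon\le1/16$, $0<\delta\le\epsilon^3$, $N=\min\{d,\log(1/\delta)\}$ and $\Delta\le\epsilon/(2\sqrt N)$. In the worst case over instances of sensitivity at most $\Delta$ and their ensembles, the optimal fairness gap under $(\epsilon,\delta)$-DP is*

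$$\xi_\rho=\Theta\Big((1-\rho^2)\,\frac{N\Delta^2}{\epsilon^2}\Big),$$

*and the optimal largest excess risk is $\Theta(N\Delta^2/\epsilon^2)$. The mechanism $\mathcal F_{\lceil2/\delta\rceil}$ attains both.*

The lower bound concerns students that are linear in $x$, and one added feature escapes it. Replace $x$ by $(x,\sqrt{1-\|x\|^2})$ and $\theta^*$ by $(\theta^*,0)$. The non-private predictions and the sensitivity do not change. Theorem 1 in dimension $d+1$ then equalizes the excess risk over the whole unit ball.

**$D_2$: The impact of the distance to the decision boundary.** Under the plain Gaussian release, the excess risk of a unit-norm individual is $r_0\approx\tau^2/8$ on the boundary and tends to zero as $|\langle\theta^*,x\rangle|$ grows. The gap can thus be nearly as large as the largest excess risk. Theorem 1 removes this dependence for every $\theta^*$. *Of the two causes found by Tran and Fioretto, only the input norms are forced on a linear logistic student by $(\epsilon,\delta)$-DP.*

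## 8 Mitigation Solution for Multi-Class Students

Consider $C\ge2$ classes and a softmax student with intercepts. Its parameter is a matrix $\Theta\in\mathbb R^{C\times(d+1)}$, and its logits are $u=\Theta\binom x1$. For a label $y$ in the probability simplex, the loss is $\mathrm{lse}(u)-\langle y,u\rangle$, where $\mathrm{lse}(u)=\log\sum_ce^{u_c}$.

Suppose that $\Theta^*+\sqrt VZ$ has already been released, where $Z$ has independent standard normal entries and $V$ is Gamma with integer shape $\kappa$ and scale $\beta$. For Frobenius sensitivity $\Delta$, the choice $\kappa=\lceil(C(d+1)+1)/2\rceil$ and $\beta=2\Delta^2/\epsilon^2$ is $\epsilon$-DP, being the Laplace release plus independent noise.

**Theorem 5.** *Assume that $16C^2\kappa^2\beta\le1$ and $\eta:=96C^3\kappa\beta<1$. There is a random vector $A\in\mathbb R^C$, whose law depends only on $(C,\kappa,\beta)$, with the following property. Post-process the released model as follows:*

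- *with probability $1-\eta$, keep it;*
- *with probability $\eta/2$, add $A$ to its intercepts and then double all its parameters;*
- *with probability $\eta/2$, replace it by $0$.*

*Then every individual with $\|x\|=1$ has excess risk exactly $(\eta/2)\log C$.*

For fixed $C$, the hypotheses hold once $d\Delta/\epsilon$ is below a constant, and the common excess risk is $O(d\Delta^2/\epsilon^2)$. The procedure uses no data, no group attributes and no further privacy budget.

## 9 Discussion, Limitations, and Conclusions

The excess risk gap of a private logistic student can be closed exactly, for all groups at once. Two obstacles remain for linear students, unequal input norms and pure DP with too few teachers, and both are quantified here up to constants.

The guarantees have limits. Like the fairness measure itself, they hold in expectation over the mechanism and not for each released model. The mechanism $\mathcal F_S$ reaches equality by raising losses, chiefly those of individuals far from the boundary, and it occasionally releases an uninformative model. Where this is undesirable, $\mathcal P$ is the more natural choice. The results cover the logistic loss and the 0/1 loss of randomized predictions, but not thresholded predictions or the end-to-end training of deep students. Neither the constant $2\log2$ nor the dependence on $C$ is claimed to be optimal.

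## References

- D. Andrews and C. Mallows. Scale mixtures of normal distributions. *JRSS B*, 1974.
- E. Bagdasaryan, O. Poursaeed and V. Shmatikov. Differential privacy has disparate impact on model accuracy. *NeurIPS*, 2019.
- F. Calmon, E. Du, C. Dwork, B. Finley and G. Franguridi. Debiasing functions of private statistics in postprocessing. arXiv:2502.13314, 2025.
- K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- R. Cummings, V. Gupta, D. Kimpara and J. Morgenstern. On the compatibility of privacy and fairness. *UMAP Adjunct*, 2019.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- V. Emelianov and M. Perrot. On the impact of output perturbation on fairness in binary linear classification. arXiv:2402.03011, 2024.
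- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- Q. Hillebrand, J. Imola, R. Pagh and S. Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.
- G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke and J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.
- C. Lee and D. Dunson. Marginally interpretable spatial logistic regression with bridge processes. arXiv:2412.04744, 2024.
- N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.
- P. Mangold, M. Perrot, A. Bellet and M. Tommasi. Differential privacy has bounded impact on fairness in classification. *ICML*, 2023.
- N. Papernot, S. Song, I. Mironov, A. Raghunathan, K. Talwar and Ú. Erlingsson. Scalable private learning with PATE. *ICLR*, 2018.
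- C. Tran, M. Dinh and F. Fioretto. Differentially private empirical risk minimization under the fairness lens. *NeurIPS*, 2021.
- C. Tran and F. Fioretto. On the fairness impacts of private ensembles models. *IJCAI*, 2023. arXiv:2305.11807.
- Z. Wang and T. Louis. Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika*, 2003.

## Appendix A: Missing Proofs

### A.1 The equalizing mechanism

**Proof of Lemma 1.** Let $L$ be an independent standard logistic variable. Its characteristic function is

$$\chi(t)=\frac{\pi t}{\sinh\pi t}=\prod_{j\ge1}\frac1{1+t^2/j^2}.$$

Put $\psi(t)=\mathbb Ee^{-t^2V/2}$. By Fubini's theorem,

$$\mathbb Ee^{-t^2U/2}=\frac{q}{2(1-q)}\,\mathbb E\Big[e^{V/2}\int_0^Ve^{-(1+t^2)v/2}\,dv\Big]=\frac{1-q\psi(t)}{(1-q)(1+t^2)}.$$

At $t=0$, this also confirms that the density of $U$ integrates to one.

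The denominator $1+t^2$ supplies the factor $j=1$ of $\chi(t)$. The series in $W$ supplies the factors with $j\ge2$ and $S\nmid j$, and $\chi(t/S)$ supplies those with $S\mid j$. Hence $(1-q)\chi(t/S)\,\mathbb Ee^{-t^2W/2}=(1-q\psi(t))\chi(t)$, that is,

$$\chi(t)=q\,\chi(t)\psi(t)+(1-q)\,\chi(t/S)\,\mathbb Ee^{-t^2W/2}.$$

So the law of $L$ is the mixture, with weights $q$ and $1-q$, of the laws of $L+\sqrt VG$ and $L/S+\sqrt WG$. Substituting this into $\sigma(u)=\Pr[u+L>0]$ gives (3). Substituting it into $\zeta(u)=\mathbb E(u+L)_+$, and using $\mathbb E(v+L/S)_+=\zeta(Sv)/S$, gives (4). ∎

**Proof of Theorem 1.** Let $u=\langle\theta^*,x\rangle$. Since $\|x\|=1$, the variable $\langle Z,x\rangle$ is standard normal, so part (ii) is equation (3). Under $\mathcal F_S$, we have $\mathbb E\tilde\theta=q\theta^*+(1-q)\theta^*=\theta^*$, and the label term of the loss contributes nothing to $R$. By (4), the first two branches contribute $\zeta(u)$ to $\mathbb E\zeta(\langle\tilde\theta,x\rangle)$. The third contributes $(1-q)(1-1/S)\zeta(0)=r$. ∎

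**Proof of Corollary 1.** The inequality $\log\cosh v\ge v^2/2-v^4/12$ gives

$$r_0=\mathbb E\log\cosh(\tau G/2)\ge\frac{\tau^2}8\Big(1-\frac{\tau^2}8\Big).$$

On the other hand,

$$r=\frac{\log2}2\big(1-e^{-\tau^2/2}\big)\le\frac{\tau^2\log2}4\Big(1-\frac{\tau^2}4+\frac{\tau^4}{24}\Big).$$

The last bracket is at most $1-\tau^2/8$ when $\tau^2\le3$. ∎

### A.2 The hard instances

Both lower bounds use the basis vectors $e_1,\dots,e_n\in\mathbb R^d$ as public inputs. Put $\Lambda=2\lambda n$. For $i\le n$, the coordinate $\theta_i^*$ solves $\sigma(\theta_i^*)+\Lambda\theta_i^*=\alpha_i$, and the other coordinates vanish. The sensitivity is therefore at most $\sqrt n/(\Lambda k)$.

For $s\in\{\pm1\}^n$, let $\mathbf T_s$ be an ensemble in which every teacher votes $(1+s_i)/2$ on $e_i$. Then $\theta_i^*(\mathbf T_s)=as_i$, where $a>0$ solves

$$\Lambda a=\sigma(-a).\tag{5}$$

For every ensemble, $|\theta_i^*|\le a$.

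Finally, put $z(u)=\log\cosh(u/2)$. Then $0\le z(u)\le|u|/2\le z(u)+\log2$, and the loss at logit $u$ is $z(u)+\log2+(\frac12-y)u$.

### A.3 Proof of Theorem 3

Take $n=d$ and $a=16/\sqrt d\le1$, and define $\Lambda$ by (5). The sensitivity is at most $16/(\sigma(-1)k)\le60/k=:\Delta$.

The Laplace release is unbiased and $\zeta''\le1/4$, so $R\le\mathbb EV/8=(d+1)b^2/8$ with $b=60/(k\epsilon)$. This gives (i). Part (ii) follows from Theorems 1 and 2(iii) and inequality (2).

For (iii), let $\mathcal M$ be $\epsilon$-DP and exactly fair, with common excess risk $r(\mathbf T)$. Fix any ensemble $\mathbf T_0$, and write $\mathbb E_0$ for the expectation over $\theta\sim\mathcal M(\mathbf T_0)$. On $\{\pm1\}^d$ with the uniform measure, define

$$p_\theta(s)=\frac{d\mathcal M(\mathbf T_s)}{d\mathcal M(\mathbf T_0)}(\theta),\qquad f_\theta(t)=z\Big(\frac{\langle\theta,t\rangle}{\sqrt d}\Big),\qquad F(w)=z\Big(\frac{16}d\sum_iw_i\Big).$$

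By (1), we may take $0\le p_\theta\le e^{k\epsilon}$.

*Step 1: fairness bounds the Fourier norm of $F$.* Exact fairness at the individual $(t/\sqrt d,\frac12)$ reads

$$\mathbb E_0[p_\theta(s)f_\theta(t)]=F(s_1t_1,\dots,s_dt_d)+r(\mathbf T_s).$$

For a nonempty $I\subseteq[d]$, multiply by $\prod_{i\in I}s_it_i$ and average over $s$ and $t$. The last term disappears, leaving $\hat F(I)=\mathbb E_0[\hat p_\theta(I)\hat f_\theta(I)]$. By Cauchy–Schwarz and Parseval,

$$\sum_{I\ne\emptyset}|\hat F(I)|\le e^{k\epsilon}\,\mathbb E_0\|f_\theta\|_2 .$$

By Khintchine's inequality, the $L^2$ norm of a linear form in independent signs is at most twice its $L^1$ norm. With the bounds on $z$, this gives $\|f_\theta\|_2\le2(\mathbb E_tf_\theta(t)+\log2)$. Since $\|\theta^*(\mathbf T_0)\|\le16$, we also have $\mathbb E_0f_\theta(t)\le8+r(\mathbf T_0)$ for every $t$. Therefore

$$\sum_{I\ne\emptyset}|\hat F(I)|\le2e^{k\epsilon}\big(9+r(\mathbf T_0)\big).\tag{6}$$

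*Step 2: this norm is exponentially large.* Integrate the classical formula $\frac12\tanh\frac u2=\int_0^\infty\frac{\sin uv}{\sinh\pi v}\,dv$ in $u$, and substitute $\omega=16v/d$. This gives

$$F(w)=\int_0^\infty\frac{1-\cos(\omega\sum_iw_i)}{\omega\sinh(\pi d\omega/16)}\,d\omega .$$

If $|I|=l\ge2$ is even, the coefficient of $\cos(\omega\sum_iw_i)$ at $I$ is $(-1)^{l/2}\sin^l\omega\cos^{d-l}\omega$. Because $d$ is even, its sign does not depend on $\omega$. Summing over these sets $I$ gives

$$\sum_{I\ne\emptyset}|\hat F(I)|\ge\int_0^\infty\frac{\frac12(\cos\omega+\sin\omega)^d+\frac12(\cos\omega-\sin\omega)^d-\cos^d\omega}{\omega\sinh(\pi d\omega/16)}\,d\omega ,$$

with a nonnegative integrand. On $[\pi/8,\pi/4]$, the numerator is at least $\frac12(1.3)^d-1\ge\frac14(1.3)^d$, and $1/\sinh(\pi d\omega/16)\ge2e^{-\pi^2d/64}$. The integral is thus at least $\frac{\log2}{2}e^{0.108d}$, which exceeds $2e^{d/10}$ for $d\ge256$. Comparing with (6) proves (iii). ∎

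### A.4 Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4(i).** Fix $u=\langle\theta^*,x\rangle$. Then $R(x,y)=Q(\|x\|)$, where

$$Q(\nu)=q\,\mathbb E\zeta(u+\nu\sqrt VG)+\frac{1-q}S\,\mathbb E\zeta\big(S(u+\nu\sqrt WG)\big)+r-\zeta(u).$$

Equation (4) gives $Q(1)=r$. Differentiating,

$$Q'(\nu)=q\,\mathbb E\big[\sqrt VG\,\sigma(u+\nu\sqrt VG)\big]+(1-q)\,\mathbb E\big[\sqrt WG\,\sigma(S(u+\nu\sqrt WG))\big].$$

Both terms are nonnegative because $\sigma$ is increasing.

Since $\sigma$ is $\frac14$-Lipschitz and $1/q\ge1+\mathbb EV/2$, the first term is at most $q\nu\,\mathbb EV/4\le(1-q)\nu/2$. The density of $U$ is $e^{-v/2}$ times a nonincreasing function, so $\mathbb EU\le2$ and $\mathbb EW\le\pi^2/3$. The second term is therefore at most $(1-q)\,\mathbb E(\sqrt WG)_+\le\frac12(1-q)\sqrt{\mathbb EW}\le1-q$.

Integrating, for $\nu\in[\rho,1]$,

$$0\le r-Q(\nu)\le(1-q)\Big(\frac{1-\rho^2}4+1-\rho\Big)\le\frac54(1-q)(1-\rho^2).$$

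Finally, $R\ge0$ by Jensen's inequality, since $\mathbb E\tilde\theta=\theta^*$. ∎

**Proof of Theorem 4(ii).** Use the instance of Section A.2 with $k=\lfloor n/(16\epsilon)\rfloor\ge n/(32\epsilon)$ and $\Lambda=\sqrt n/(k\Delta)\ge16$. By (5), $a\le1/(2\Lambda)\le1/2$, and hence $a\ge1/(4\Lambda)\ge\sqrt n\Delta/(128\epsilon)$.

*Step 1: some coordinate is noisy.* We claim that for some $s$ and $i\le n$, the output on $\mathbf T_s$ satisfies $\Pr[|\tilde\theta_i-as_i|\ge a]>1/200$.

Suppose not. Let $A_s$ be the event that the signs of $\tilde\theta_1,\dots,\tilde\theta_n$ differ from $s$ in at most $n/4$ places. By Markov's inequality, $A_s$ has probability at least $0.98$ under $\mathbf T_s$. Under any fixed ensemble, Hoeffding's inequality shows that the average of $\Pr[A_s]$ over $s$ is at most $e^{-n/8}$. Then (1) gives

$$0.98\le e^{n/16}\big(e^{-n/8}+e^{-n}/16\big)<0.97,$$

a contradiction.

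Fix such $s$ and $i$. Put $X=\tilde\theta_i$, $v=as_i$, $\mu=\mathbb EX-v$ and $h(t)=\min\{t^2,|t|\}$. Then $\mathbb Eh(X-v)\ge a^2/200$.

*Step 2: a curvature bound.* Write $B_f(u,v)=f(u)-f(v)-f'(v)(u-v)$. Suppose that $f$ is even, that $f''\ge1/6$ on $[-1,1]$, and that $f'\ge f'(1)$ on $[1,\infty)$. For $|v|\le1/2$ and $u\ge v$, we then have $f'(u)-f'(v)\ge\frac1{12}\min\{u-v,1\}$, and symmetrically for $u\le v$. Integrating,

$$B_f(u,v)\ge h(u-v)/24.\tag{7}$$

The hypotheses hold for $z$, since $z''(u)=\frac14\operatorname{sech}^2(u/2)$. They also hold for $g(u)=uz'(u)$. Indeed, $g''(u)=\frac12\operatorname{sech}^2(u/2)(1-g(u))$ exceeds $0.3$ on $[-1,1]$ and changes sign once on $(0,\infty)$, while $g'(\infty)=\frac12>g'(1)$.

Now let $w(u)=z(u)-z(\rho u)=\int_\rho^1g(\nu u)\,d\nu/\nu$. Since $h(\nu t)\ge\nu^2h(t)$ for $0\le\nu\le1$, inequality (7) for $g$ gives

$$B_w(u,v)\ge(1-\rho^2)\,h(u-v)/48 .$$

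*Step 3: conclusion.* For $\nu\in[0,1]$,

$$R(\nu e_i,y)=\mathbb Ez(\nu X)-z(\nu v)+(\tfrac12-y)\nu\mu .$$

Comparing the labels $0$ and $1$ at $\nu=1$ shows that $|\mu|\le\xi_\rho$. Since $|w'|\le1/2$,

$$\xi_\rho\ge R(e_i,\tfrac12)-R(\rho e_i,\tfrac12)=\mathbb EB_w(X,v)+w'(v)\mu\ge\frac{1-\rho^2}{48}\,\mathbb Eh(X-v)-\frac{\xi_\rho}2 .$$

Likewise, since $|z'|\le1/2$,

$$\max_yR(e_i,y)=\mathbb EB_z(X,v)+z'(v)\mu+\frac{|\mu|}2\ge\frac{\mathbb Eh(X-v)}{24}.$$

Both claims follow from Step 1 and the lower bound on $a$. ∎

**Proof of Corollary 2.** If $d\le\log(1/\delta)$, use the Laplace base release, for which $b\le1/2$. Otherwise, use the Gaussian release calibrated to $(\epsilon,\delta/2)$. In both cases, (2) gives $1-q=O(N\Delta^2/\epsilon^2)$, so Theorems 2(i) and 4(i) give the upper bounds.

For the lower bounds, apply Theorem 4(ii) with $n=\min\{d,\lfloor\frac13\log(1/\delta)\rfloor\}$. This choice satisfies $N/6\le n\le N$ and $n\ge1\ge16\epsilon$. Moreover, $\epsilon e^{-n}/16\ge\epsilon^2\delta^{1/3}\ge\delta$. ∎

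### A.5 Proof of Theorem 5

A bar denotes orthogonal projection onto $\mathcal H=\{v\in\mathbb R^C:\sum_cv_c=0\}$, and $\nabla^2$ is the Laplacian on $\mathcal H$.

*Step 1: splitting the Gumbel law.* Let $Y$ have independent standard Gumbel coordinates, so that $\mathrm{lse}(u)=\mathbb E\max_c(u_c+\bar Y_c)$. Let $H_c=-\frac12\log\Gamma_c$, where the $\Gamma_c$ are independent Gamma variables of shape $\frac12$ and scale $1$, independent of $Y$. By Legendre's duplication formula, a standard exponential variable $E$ has the same law as $2\sqrt{E\,\Gamma_c}$. Taking logarithms and projecting gives

$$\bar Y\overset d=\bar Y/2+\bar H.\tag{8}$$

Each $H_c$ has density proportional to $\exp(-v-e^{-2v})$. Integrating along the all-ones direction shows that $\bar H$ has density $\phi(v)\propto(\sum_ce^{-2v_c})^{-C/2}$ on $\mathcal H$. This density decays exponentially.

*Step 2: deconvolution.* A complex shift of $v$ by at most $1/(2C)$ in each coordinate multiplies $\sum_ce^{-2v_c}$ by a number within $e^{1/C}-1$ of $1$. On that neighborhood, $\phi$ is therefore analytic and bounded in modulus by $(2-e^{1/C})^{-C/2}\phi(v)\le3\phi(v)$. In particular, all derivatives of $\phi$ decay exponentially. Cauchy's estimate in a direction $\gamma\in\mathcal H$ gives

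$$|\partial_\gamma^{2j}\phi|\le3\,(2j)!\,(2C\|\gamma\|_\infty)^{2j}\,\phi .$$

For a standard Gaussian $\gamma$ on $\mathcal H$, we have $\mathbb E\,\partial_\gamma^{2j}=(2j-1)!!\,(\nabla^2)^j$ and $\mathbb E\|\gamma\|_\infty^{2j}\le C(2j-1)!!$. Hence $|(\nabla^2)^j\phi|\le3C(2j)!\,(4C^2)^j\phi$.

Put $\phi^\sharp=(1-\beta\nabla^2)^\kappa\phi$. For $1\le j\le\kappa$, we have $\binom\kappa j(2j)!\le2j\,\kappa^j(2\kappa)^{j-1}$, and so

$$|\phi^\sharp-\phi|\le24C^3\kappa\beta\sum_{j\ge1}j\,(8C^2\kappa^2\beta)^{j-1}\,\phi\le\eta\,\phi .$$

Thus $\phi_A=(\phi^\sharp-(1-\eta)\phi)/\eta$ is nonnegative. It integrates to one, because the derivatives of $\phi$ integrate to zero. Let $A$ have this density on $\mathcal H$. Permutation symmetry gives $\mathbb EA=0$.

*Step 3: the identity.* For $\|x\|=1$, the noise $X$ in the released logits is, given $V$, normal with covariance $2VI_C$. Its characteristic function is $(1+\beta\|t\|^2)^{-\kappa}$. Convolving $\phi^\sharp=(1-\eta)\phi+\eta\phi_A$ with the law of $\bar X$ therefore returns $\phi$.

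By (8), the law of $\bar Y$ is then the mixture, with weights $1-\eta$ and $\eta$, of the laws of $\bar Y+\bar X$ and $\bar Y/2+A+\bar X$, with independent summands. Taking expected maxima gives

$$\mathrm{lse}(u)=(1-\eta)\,\mathbb E\,\mathrm{lse}(u+X)+\frac\eta2\,\mathbb E\,\mathrm{lse}\big(2(u+A+X)\big).$$

Here $\bar X$ has been replaced by $X$, which only adds the same centered variable to every logit.

Let $u$ be the non-private logits. The post-processed logits have mean $u$, so the label term contributes nothing to the excess risk. By the last display, the first two branches contribute $\mathrm{lse}(u)$ to the remaining term. The zero branch contributes $(\eta/2)\log C$. ∎

## Appendix B: Privacy Analysis

**Proof of Theorem 2.** The branch is chosen independently of the data. A data-independent mixture of $(\epsilon,\delta_i)$-DP mechanisms with weights $p_i$ is $(\epsilon,\sum_ip_i\delta_i)$-DP, and every mechanism is $(\epsilon,1)$-DP.

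(i) The second branch has probability at most $1/S$, and the other two are $(\epsilon,\delta)$-DP.

(ii) Given $W\ge\tau^2$, the second branch is a post-processing of the base release. It suffices to show that $(1-q)\Pr[W<\tau^2]\le e^{-1/\tau^2}$. For $S=2$ and $t>0$,

$$\mathbb Ee^{-t^2W/2}\le\prod_{j\ge3\text{ odd}}\frac1{1+t^2/j^2}=\frac{1+t^2}{\cosh(\pi t/2)}\le2(1+t^2)e^{-\pi t/2}.$$

Markov's inequality with $t=\pi/(2\tau^2)$, together with (2), gives

$$(1-q)\Pr[W<\tau^2]\le\Big(\tau^2+\frac{\pi^2}{4\tau^2}\Big)e^{-\pi^2/(8\tau^2)}.$$

The ratio of the right side to $e^{-1/\tau^2}$ is increasing in $\tau$ on $(0,1/4]$, and it is less than $0.95$ at $\tau=1/4$.

(iii) If $bj\le1$, then for $t\ge0$,

$$\frac1{1+2t/j^2}=\frac1{1+2b^2t}\Big(b^2j^2+\frac{1-b^2j^2}{1+2t/j^2}\Big),$$

and the bracket is the Laplace transform of a nonnegative random variable. So $2E_j/j^2$ is distributed as an exponential variable of mean $2b^2$ plus an independent nonnegative variable.

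Apply this to $j=3,5,\dots,2\lceil(d+1)/2\rceil+1$. All these indices are at most $d+3\le1/b$. The extracted exponentials sum to a Gamma variable of scale $2b^2$ and shape at least $(d+1)/2$. Consequently $W\overset d=V+W'$, with $W'\ge0$ independent of $V$.

The second branch thus has the law of $2(\theta^*+\sqrt VZ+\sqrt{W'}Z')$, where $Z'$ is an independent copy of $Z$. Every branch is therefore a post-processing of the Laplace release, which is $\epsilon$-DP. ∎
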